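# Algorithms for Learning Additive Partitions of Variables within a Constant Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

A function $f$ of $d$ variables, with values in an Abelian group, is *$k$-partitionable* if $f(x)=\sum_{i=1}^k\phi_i(x_{C_i})$ for some partition $C_1,\dots,C_k$ of the variables. Suppose that $f$ can be queried and has this form except on a fraction $\mathrm{opt}_k$ of its domain, where it is arbitrary. Bogdanov and Wang gave an efficient algorithm that finds a partition with error $O(kd^2)\,\mathrm{opt}_k+\varepsilon$. They left open whether a factor of this magnitude is inevitable.

We show that the dependence on $d$ can be removed entirely. Our algorithm runs in polynomial time and returns a partition, together with its components, with error $O(k)\,\mathrm{opt}_k+\varepsilon$. In particular, the best bipartition can be approximated within an absolute constant. This holds for every Abelian group and every finite product distribution. The method rests on pooled "difference of gradients" measurements of a single row of the discrete Hessian of $f$, which we make robust to adversarial corruption.

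## 1 Introduction

A function of many variables is much easier to estimate or optimize if it splits into a sum of functions on disjoint groups of variables,

$$f(x_1,\dots,x_d)=\phi_1(x_{C_1})+\dots+\phi_k(x_{C_k}).\tag{1.1}$$

Each group can then be handled separately. Usually the groups are unknown and (1.1) holds only approximately. The task is then to find, from point queries, a decomposition that is nearly as accurate as the best one.

This is the problem of *agnostically learning variable partitions*, introduced by Bogdanov and Wang [4]. We study it in the Hamming metric, where the error of a decomposition is the probability that (1.1) fails at a random point. Let $\mathrm{opt}_k$ denote the least possible error.

For $\mathbb Z_q$-valued $f$, Theorem 1 of [4] gives a partition with error $O(kd^2)(\mathrm{opt}_k+\varepsilon)$. The same paper shows that error $\mathrm{opt}_2+\varepsilon$ is NP-hard to achieve, and leaves open whether its approximation factor is inevitable. To our knowledge that factor has not been improved. It gives no information once $\mathrm{opt}_k$ exceeds $1/d^2$, so it does not cover corruption of a fixed fraction of the domain, however small.

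### 1.1 Our contributions

1. We give a polynomial time algorithm that outputs a decomposition (1.1) with error at most $K_0k\cdot\mathrm{opt}_k+\varepsilon$, where $K_0$ is an absolute constant (Theorem 2). This answers the question of [4] for the Hamming metric. For fixed $k$ the factor is optimal up to a constant.
2. We obtain a tolerant tester for $k$-partitionability whose tolerance does not depend on $d$ (Corollary 1).
3. We note that the factor cannot also be made independent of $k$, under a standard complexity assumption (Proposition 1).

The constant $K_0$ and the degree of the polynomial are large, and we have not optimized them.

### 1.2 Related work

**Learning interactions from queries.** Tyagi, Kyrillidis, Gärtner and Krause [13] recover the interacting pairs of a smooth sparse additive model. They view a row of the Hessian as the gradient of one partial derivative. Differencing that derivative along many coordinates at once gives a pooled measurement of the row. This idea is our starting point. Their recovery step needs sparse rows and noise that is uniformly small or stochastic, and we have neither.

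**Learning and testing partitions.** The algorithm of [4] estimates each entry of the discrete Hessian separately, using $\tilde O(d^2)$ queries for fixed $\varepsilon$, and discards the small entries. The factor $d^2$ comes from adding up what was discarded. For real-valued $f$ under the $L_2$ norm, the squared cost of a bipartition is symmetric and submodular, and [4] uses this to obtain an additive guarantee. That argument is specific to $L_2$.

Testing (1.1) for a *known* partition is studied in [3, 6, 14]. For an unknown partition, Bogdanov and Prakriya [3] distinguish $\mathrm{opt}_k=0$ from $\mathrm{opt}_k\ge\varepsilon$ with a number of adaptive queries that is nearly linear in $d$.

**Borrowed tools.** Submodularity of influence was used for tolerant junta testing by Blais et al. [2]. We combine it with Edmonds' greedy vectors [7] and the Efron–Stein decomposition [8]. Merging pairs that no cheap cut separates is the scheme of Nagamochi and Ibaraki [11]. We also use von Neumann's recursive majority [12], a multiplicative weight update in the style of fixed share [9], and the relaxation method for systems of inequalities [1].

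### 1.3 Overview of methods used

Let $g_j$ be the discrete partial derivative of $f$ in variable $j$. If $f$ is $\delta$-close to a sum across a cut, then $g_j$ barely depends on the side of the cut opposite to $j$. Pooled measurements turn this into convex inequalities that every cheap cut satisfies. The inequalities also involve a vector $\nu$, which records how much the corrupted set depends on each variable.

For each pair of variables we maintain a *candidate*: a fractional cut separating the pair, together with a guess for $\nu$. We repeat two phases.

* In the first phase we choose a variable $j$ and $O(\log d)$ candidates that together separate $j$ from every other variable. We arrange that the vector $\nu$ of each chosen candidate is concentrated on variables that the later candidates separate from $j$.
* In the second phase we test the chosen candidates against the row of $j$. If one fails, we update it. If all pass, we prove that $j$ can be split off at cost $O(\delta)$.

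A pair whose candidate is updated too often is separated by no cheap cut, so it can be merged.

The main difficulty lies in the second phase. Adding up the contributions of the chosen candidates would give a cost that grows with $d$. To avoid this, we decode $g_j$ by majority votes over the variables that carry $\nu$. We then show that the errors of successive blocks of candidates are essentially nested, so that they do not accumulate.

**Outline of the paper.** Section 2 sets up the problem and Section 3 describes the tests. Section 4 shows how to find one group, and Section 5 recovers the whole decomposition. Sections 6 and 7 discuss limitations and open questions. The proofs are in the appendix.

## 2 Notation and problem setup

**Notation.** We write $[d]=\{1,\dots,d\}$, $t_+=\max(t,0)$ and $\nu(S)=\sum_{z\in S}\nu(z)$. On a product probability space, $x^S$ denotes $x$ with the coordinates in $S$ resampled independently. The operator $\mathbb E_S$ averages over the coordinates in $S$. For a function $H$ with arbitrary range, the *influence* of $S$ is

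$$\mathrm{Inf}_H(S)=\mathbb P[H(x)\ne H(x^S)].$$

**Model.** Let $\Omega_1,\dots,\Omega_d$ be finite probability spaces, let $\mathbb G$ be an Abelian group, and let $f:\prod_i\Omega_i\to\mathbb G$. Queries to $f$, samples from $\Omega_i$, and arithmetic and group operations have unit cost. For $2\le k\le d$, put

$$\mathrm{opt}_k=\min\ \mathbb P\Big[f(x)\ne\sum_{i=1}^k\phi_i(x_{C_i})\Big].$$

The minimum is over partitions of $[d]$ into $k$ nonempty groups and over all functions $\phi_i$.

**Definition 1.** A nonempty proper subset $A\subset[d]$ is a *$\delta$-cut* if $\mathbb P[f(x)\ne\phi(x_A)+\psi(x_{A^c})]\le\delta$ for some $\phi,\psi$. It *splits* a set $C$ if $C$ meets both $A$ and $A^c$.

**Differences of gradients.** The partial derivative of $f$ in a set $C$ of variables is

$$g_C=f(x_C,x_{C^c})-f(x'_C,x_{C^c}),$$

where $x'_C$ is an independent copy of $x_C$. We treat $(x_C,x'_C)$ as one coordinate of $g_C$. For $S\subseteq C^c$, the difference $g_C(x)-g_C(x^S)$ costs four queries and is a pooled measurement of the row of $C$. We define

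$$D(C)=\mathrm{Inf}_{g_C}(C^c).$$

This is the dependence score of [4].

**Clusters.** Our algorithm merges variables into clusters, and a cluster is then treated as a single coordinate. In Sections 3 and 4, $V$ is the set of clusters and $m=|V|\ge2$. The cuts considered there are subsets of $V$.

**Constants.** We set $\lambda=1/200$ and $r(a)=\lceil7\log_2a\rceil$. We fix an absolute constant $\delta_0\le\lambda/100$ such that

$$100\,r(a)\,(r(a)+1)\le a/4\qquad\text{for all }a\ge\delta_0^{-1/3}.\tag{2.1}$$

Throughout Sections 3 and 4 we assume $0<\delta\le\delta_0$.

## 3 Tests for a single row

In this section we fix $j\in V$ and write $g=g_{\{j\}}$. For a $\delta$-cut $A$, we let $B$ denote the side that does not contain $j$.

### 3.1 From measurements to linear inequalities

Let $I$ be a function on the subsets of $Z=\{z_1,\dots,z_p\}$ with $I(\emptyset)=0$. Its *greedy vector* is

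$$w(z_i)=I(\{z_1,\dots,z_i\})-I(\{z_1,\dots,z_{i-1}\}).$$

The next lemma collects two standard facts.

**Lemma 1.** *Let $H$ be a function on a product space. Let $R$ be an event determined by the coordinates outside $Z$ and by independent auxiliary randomness.*

1. *The function $S\mapsto\mathbb P[R,\ H(x)\ne H(x^S)]$ is monotone and submodular on the subsets of $Z$.*
2. *If $I$ is monotone and submodular with $I(\emptyset)=0$, its greedy vector satisfies $w\ge0$, $w(Z)=I(Z)$, and $w(S)\le I(S)$ for all $S\subseteq Z$.*

The corruption associated with a cut can be summarized by a vector that is the same for all rows.

**Lemma 2.** *For every $\delta$-cut $A$ there is $\nu_A\in\mathbb R_+^V$ with $\nu_A(V)\le1$ such that the following holds for every $j$. There are functions $g^0$ and $e$ such that $g^0$ does not depend on the coordinates in $B$, and $e\ge\mathbf 1[g\ne g^0]$. For all $U\ni j$ and $\kappa>0$, the function $e_U=\mathbb E[e\mid x_U]$ satisfies*

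$$\mathbb E\,e_U^2\le4\delta^2+4\delta\,\nu_A(U),\qquad\mathbb E(e_U-2\delta)_+\le\kappa+\nu_A(U)/\kappa.\tag{3.1}$$

**Definition 2.** A *candidate* is a pair $(y,\nu)$ with $y\in[0,1]^V$, $\nu\in\mathbb R_+^V$ and $\nu(V)\le1$. A *test* is a function

$$T(y,\nu)=\sum_{z\in Z}w(z)\,|y_j-y_z|-\beta_0-\beta_1\nu(U),\tag{3.2}$$

where $Z\subseteq V\setminus\{j\}$ and $w$ is the greedy vector of a monotone submodular function $I$ on $Z$. The test is *sound* if $T(\mathbf 1_A,\nu_A)\le0$ for every $\delta$-cut $A$.

Tests are convex, and they are unchanged when $y$ is replaced by $1-y$.

### 3.2 Decoding a partial derivative

A *chain* is a sequence $V\setminus\{j\}\supseteq Z_0\supseteq Z_1\supseteq\dots\supseteq Z_r$ with $r\ge5$. Given a chain, we put $U_t=V\setminus Z_t$, $\kappa=2^{-10r}$, and

$$p_t=\mathbb P[g(x)\ne g(x^{Z_t})\mid x_{U_{t-1}}],\qquad1\le t\le r.$$

The chain is *stable* if $\mathbb E(p_t-\lambda)_+\le126\kappa$ for all $t$.

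The *decoded derivative* of the chain is $H=H_1$, where $H_{r+1}=g$ and

$$H_t(x)=\mathrm{maj}\big(H_{t+1}(x),\,H_{t+1}(x'),\,H_{t+1}(x'')\big).\tag{3.3}$$

Here $x'$ and $x''$ are obtained from $x$ by independently resampling $Z_t$. The three calls use independent randomness. The function $\mathrm{maj}$ returns a repeated value if there is one, and its first argument otherwise.

We group all the samples of coordinate $z$ that occur in (3.3) into a single coordinate. Then $H$ is a deterministic function on an enlarged product space, still indexed by $V$. Only the coordinates in $Z_1$ are enlarged. For a $\delta$-cut $A$, let $H^0$ be obtained from $g^0$ in the same way, with the same samples.

**Lemma 3.** *Suppose that the chain is stable.*

1. *The function $h=\mathbb P[H\ne g\mid x_{U_0}]$ satisfies $\mathbb E(h-3\lambda)_+\le2^{-r}$.*
2. *For every $\delta$-cut $A$,*
$$\mathbb P[H\ne H^0]\le2^{-r}+90^r\big(127\kappa+\nu_A(U_r)/\kappa\big).$$

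Thus, if $\nu_A$ is concentrated on $Z_r$, decoding makes the effect of the corruption exponentially small in $r$.

### 3.3 The three tests

Each test is specified by the data $(I,Z,U,\beta_0,\beta_1)$ in (3.2).

**Test 1.** Given $Y,Z\subseteq V\setminus\{j\}$, take
$$I(S)=\mathrm{Inf}_g(Y\cup S)-\mathrm{Inf}_g(Y),\quad U=V\setminus Y,\quad\beta_0=8\delta^2,\quad\beta_1=8\delta.$$

**Test 2.** Given a chain and $t\in[r]$, let $\hat p_t$ be the empirical estimate of $p_t$ from $\kappa^{-2}$ fresh trials, all with the given value of $x_{U_{t-1}}$. Let $R_t$ be the event $\{\hat p_t>\lambda\}$. Take
$$I(S)=\mathbb P[R_t,\ g(x)\ne g(x^S)],\quad Z=Z_t,\quad U=U_{t-1},\quad\beta_0=4\delta\,\mathbb P[R_t]+2\kappa,\quad\beta_1=2/\kappa.$$

**Test 3.** Given a chain and $Z\subseteq V\setminus\{j\}$, take
$$I=\mathrm{Inf}_H,\quad U=U_r,\quad\beta_0=2^{1-r}+254\cdot90^r\kappa,\quad\beta_1=2\cdot90^r/\kappa.$$

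**Lemma 4.** *Tests 1 and 2 are sound. Test 3 is sound if the chain is stable.*

## 4 Sampling scheme for finding one group

Order $V$ arbitrarily. For each pair $i<i'$ we maintain a point of the convex set $\mathcal C_{ii'}$ of candidates with $y_i=1$ and $y_{i'}=0$.

### 4.1 First phase: Choosing a row

This phase makes no queries.

> **Algorithm 1: Sub-routine for choosing a row**
>
> Let $j_0\in V$ be arbitrary and let $\mu_0(z)=1/m$ for all $z$. For $t=1,2,\dots$:
>
> 1. Look for $z\ne j_{t-1}$ with $|y^{[s]}_z-y^{[s]}_{j_{t-1}}|\le\frac1{25(t-s)^2}$ for all $1\le s<t$. If there is none, stop with $L=t-1$ and $j=j_L$.
> 2. Let $(y^{[t]},\nu^{[t]})$ be a copy of the candidate of the pair $\{j_{t-1},z\}$. Replace $y^{[t]}$ by $1-y^{[t]}$ if necessary, so that $\mu_{t-1}(\{u:y^{[t]}_u>\frac12\})\le\frac12\mu_{t-1}(V)$.
> 3. Let $j_t$ be the member of this pair at which $y^{[t]}=1$.
> 4. For each $u\in V$, let $c_t(u)=3/2$ if $y_u^{[t]}>1/2$, and $c_t(u)=1/4$ otherwise. Set
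> $$\mu_t(u)=c_t(u)\,\mu_{t-1}(u)+\sum_{s=1}^t\frac{\nu^{[s]}(u)}{(t-s+1)^2}.$$

We index the chosen candidates by *age*: the candidate $(y^a,\nu^a)$ of age $a\in[L]$ is the one chosen at time $L+1-a$. For an age $a$ and a nonempty interval $J$ of ages, define

$$\xi_a(z)=|y^a_j-y^a_z|,\qquad X_a=\Big\{z:\xi_a(z)>\frac1{25a^2}\Big\},\qquad X(J)=\Big\{z:\frac1{|J|}\sum_{b\in J}\xi_b(z)>\frac1{25}\Big\}.$$

Note that $X(J)\subseteq\bigcup_{b\in J}X_b$, and that none of these sets contains $j$.

**Lemma 5.** *Algorithm 1 stops with $1\le L\le L_{\max}:=\log_{3/2}(16m)$, and $\bigcup_{a\le L}X_a=V\setminus\{j\}$. For every age $a$ and every nonempty interval $J\subseteq[a-1]$,*

$$\nu^a\big(V\setminus X(J)\big)\le16a^2(4/5)^{|J|}.\tag{4.1}$$

### 4.2 Second phase: Testing the row

**Blocks and chains.** Put $a_0=\lceil\delta^{-1/3}\rceil$ and $a_s=2^sa_0$. Block $0$ consists of the ages that are at most $a_0$. For $s\ge1$, block $s$ consists of the ages in $(a_{s-1},a_s]$. Let $n$ be the index of the last nonempty block, and let $Y_s$ be the union of the sets $X_a$ over block $s$.

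For $1\le s\le n$, let $r=r(a_s)$. By (2.1) we can choose disjoint intervals $J_0<J_1<\dots<J_r$, each containing $100r$ ages, inside $(a_s/4,a_s/2]$. These intervals lie in block $s-1$. The *chain of block $s$* is

$$Z_t=X(J_0)\cap\dots\cap X(J_t),\qquad0\le t\le r.$$

In particular, $Z_0\subseteq Y_{s-1}$.

**Performing a test.** Let $\sigma=\min\{\delta^2,\,2^{-10r(2L_{\max})}\}$. We estimate $w$ and $\beta_0$ by sampling, and replace negative entries of $\hat w$ by zero. The estimates are *accurate* if

$$\|\hat w-w\|_1+|\hat\beta_0-\beta_0|\le\sigma/4.$$

Let $\hat T$ be the resulting convex function. A candidate *fails* the test if $\hat T>\sigma/2$, and *passes* otherwise. With accurate estimates, passing implies $T\le\sigma$.

**Order of the tests.** We perform the following tests, stopping at the first failure.

1. For each age $a$ in block $0$, apply Test 1 with $Y=X_1\cup\dots\cup X_{a-1}$ and $Z=X_a$ to the candidate of age $a$.
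2. For $s=1,\dots,n$, use the chain of block $s$ as follows. First, for each $t\in[r]$, apply Test 2 to the candidates with ages in $J_t$. Then apply Test 3 with $Z=Y_s$ to the candidates in block $s$.

The next lemma combines the blocks. Only the first set contributes its influence to the bound.

**Lemma 6.** *Let $g$ be any function on a finite product space, and let $Y_0,\dots,Y_n$ be any sets of coordinates. Put $F_s(x)=\mathbb P[g(x^{Y_s})\ne g(x)\mid x]$. If*

$$\mathbb E\big(\mathbb E_{Y_{s-1}}F_s-\tfrac1{32}\big)_+\le\eta_s\qquad\text{for }1\le s\le n,$$

*then*

$$\mathrm{Inf}_g(Y_0\cup\dots\cup Y_n)\le8\,\mathrm{Inf}_g(Y_0)+8\sum_{s=1}^n8^s\eta_s.$$

**Lemma 7.** *There is an absolute constant $K\ge1/\delta_0$ for which the following holds whenever all estimates are accurate. Every test performed in the second phase is sound. If no test fails, then $D(\{j\})\le K\delta$.*

### 4.3 The complete scheme

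Put $\Lambda=3+\sqrt m\,\sigma^{-2}$ and $N=16(m+2)\Lambda^2/\sigma^2$.

> **Algorithm 2: Algorithm for finding one group**
>
> **Input:** query access to $f$, and $\delta\in(0,\delta_0]$. Start with singleton clusters.
>
> 1. If only one cluster remains, return an arbitrary single variable. Otherwise give each pair $i<i'$ an arbitrary candidate in $\mathcal C_{ii'}$ and a counter equal to $0$.
> 2. Run the two phases. If no test fails, return the cluster $j$.
> 3. Otherwise the candidate of some pair $i<i'$ has failed a test $\hat T$. Subtract $\sigma/(4\Lambda^2)$ times a subgradient of $\hat T$ from this candidate, take the Euclidean projection onto $\mathcal C_{ii'}$, and increment the pair's counter.
> 4. If that counter exceeds $N$, merge $i$ and $i'$ and go to Step 1. Otherwise go to Step 2.

**Theorem 1.** *Let $d\ge2$, $\delta\in(0,\delta_0]$ and $\gamma\in(0,1)$. Algorithm 2 can be implemented so that it always stops within $\mathrm{poly}(d,1/\delta,\log(1/\gamma))$ steps and returns a nonempty proper subset $C\subset[d]$. If $f$ has a $\delta$-cut, then with probability at least $1-\gamma$ we have $D(C)\le K\delta$ and no $\delta$-cut splits $C$.*

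**Query complexity.** Ignore factors that are polynomial in $\log d$, $1/\delta$ and $\log(1/\gamma)$. There are at most $d$ merges, and each is preceded by $O(d^2N)=O(d^4)$ executions of Step 2. A test requires $O(d)$ probabilities, each estimated from $O(d^2)$ samples. The total is $O(d^8)$ queries.

**Computational complexity.** The remaining work consists of forming the query points, running Algorithm 1, and projecting onto the product of a box and a simplex. All of this takes polynomial time.

## 5 Learning the partition and its components

We remove one group at a time and fix its variables at random values.

> **Algorithm 3: Algorithm for estimating the groups and components**
>
> **Input:** query access to $f$, and parameters $k$ and $\delta$. Set $f_1=f$ and $V_1=[d]$. For $i=1,\dots,k-1$:
>
> 1. If $|V_i|<2$, abort. Otherwise run Algorithm 2 on $f_i$ with $\gamma=1/(10k)$. Let $C_i$ be its output, and put $V_{i+1}=V_i\setminus C_i$.
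> 2. Draw fresh random assignments $u$ to $C_i$ and $u'$ to $V_{i+1}$. Set
> $$\hat\phi_i(x_{C_i})=f_i(x_{C_i},u')-f_i(u,u'),\qquad f_{i+1}=f_i(u,\cdot).$$
>
> Finally set $C_k=V_k$ and $\hat\phi_k=f_k$.

Running Algorithm 3 for a geometric sequence of values of $\delta$, and keeping the best output, gives our main result.

**Theorem 2.** *There is an absolute constant $K_0$ and a randomized algorithm with the following guarantee. Given query access to $f$, an integer $2\le k\le d$, and $\varepsilon,\gamma\in(0,1)$, it runs in time $\mathrm{poly}(d,1/\varepsilon,\log(1/\gamma))$. It outputs a partition $C_1,\dots,C_k$ into nonempty groups and functions $\hat\phi_1,\dots,\hat\phi_k$, each of which can be evaluated with at most two queries to $f$. With probability at least $1-\gamma$,*

$$\mathbb P\Big[f(x)\ne\sum_{i=1}^k\hat\phi_i(x_{C_i})\Big]\le K_0\,k\cdot\mathrm{opt}_k+\varepsilon.$$

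**Corollary 1.** *In time $\mathrm{poly}(d,1/\varepsilon)$ one can distinguish, with probability at least $2/3$, functions with $\mathrm{opt}_k\le\varepsilon/(4K_0k)$ from functions with $\mathrm{opt}_k\ge\varepsilon$.*

## 6 Discussion

**Dependence on $k$.** In the hypergraph $k$-cut problem, one partitions the vertices of a hypergraph into $k$ nonempty groups so as to cut as few hyperedges as possible. Bogdanov and Wang [4] connect this problem with variable partitioning under the $L_2$ norm. There is a similar connection for the Hamming metric.

**Proposition 1.** *Suppose that an algorithm as in Theorem 2 achieves error $\alpha\cdot\mathrm{opt}_k+\varepsilon$, where $\alpha=\alpha(d,k)\ge1$. Then hypergraph $k$-cut on $d$ vertices has a randomized polynomial time $9\alpha$-approximation.*

Chekuri and Li [5], using a result of Manurangsi [10], showed that hypergraph $k$-cut has no polynomial time $d^{1/(\log\log d)^c}$-approximation under the Exponential Time Hypothesis, for a universal constant $c$. Under the randomized form of that hypothesis, the factor $K_0k$ therefore cannot be replaced by an absolute constant.

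**Other error metrics.** The theorem of [4] also covers $L_p$ norms of real-valued functions. Our proofs use the fact that the error is supported on a set of small probability, and we make no claim about those norms.

## 7 Concluding remarks

We showed that additive partitions can be learned agnostically in the Hamming metric, with an approximation factor that does not depend on the number of variables.

Three questions remain. The first is whether a factor arbitrarily close to $1$ is possible for $k=2$. The second is the correct dependence on $k$. The third is whether a constant factor can be reached with nearly linearly many queries, which suffice in the exact case [3].

## A Proofs for Section 3

We use the Efron–Stein decomposition [8]. Every vector-valued function $\Psi$ on a finite product space is an orthogonal sum $\Psi=\sum_Q\Psi_Q$ over sets $Q$ of coordinates, and $\mathbb E_S\Psi=\sum_{Q\cap S=\emptyset}\Psi_Q$. Norms of functions are $L_2$ norms.

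### A.1 Proof of Lemma 1

Let $\Phi$ map distinct values to orthonormal vectors, and put $\Psi=\Phi(H)$. Then

$$\mathrm{Inf}_H(S)=\tfrac12\,\mathbb E|\Psi(x)-\Psi(x^S)|^2=\|\Psi-\mathbb E_S\Psi\|^2=\sum_{Q\cap S\ne\emptyset}\|\Psi_Q\|^2.\tag{A.1}$$

Each function $S\mapsto\mathbf 1[Q\cap S\ne\emptyset]$ is monotone and submodular, hence so is $\mathrm{Inf}_H$. Part 1 follows by fixing the auxiliary randomness and the coordinates outside $Z$, and then averaging.

In part 2, monotonicity gives $w\ge0$ and telescoping gives $w(Z)=I(Z)$. For $z_i\in S$, submodularity gives

$$w(z_i)\le I(S\cap\{z_1,\dots,z_i\})-I(S\cap\{z_1,\dots,z_{i-1}\}).$$

Summing over $z_i\in S$ yields $w(S)\le I(S)$. ∎

### A.2 Proof of Lemma 2

Let $f^0=\phi(x_A)+\psi(x_{A^c})$ witness that $A$ is a $\delta$-cut, and let $\chi=\mathbf 1[f\ne f^0]$. Order $V$ and define

$$\nu_A(z)=\frac1\delta\sum_{Q\ne\emptyset,\ \max Q=z}\|\chi_Q\|^2.$$

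Then $\nu_A(V)=\mathrm{Var}(\chi)/\delta\le1$, and

$$\mathrm{Var}\big(\mathbb E[\chi\mid x_U]\big)=\sum_{\emptyset\ne Q\subseteq U}\|\chi_Q\|^2\le\delta\,\nu_A(U).$$

Let $g^0$ be the partial derivative of $f^0$ in $j$. The summand of $f^0$ on $B$ cancels, so $g^0$ does not depend on $B$. Put

$$e=\chi(x_j,x_{V\setminus\{j\}})+\chi(x'_j,x_{V\setminus\{j\}}).$$

Then $e\ge\mathbf 1[g\ne g^0]$. The function $e_U$ has mean at most $2\delta$ and standard deviation at most $2\sqrt{\delta\nu_A(U)}$. This gives the first inequality in (3.1). The second follows because $2\sqrt{\delta\nu_A(U)}\le\kappa+\nu_A(U)/\kappa$. ∎

### A.3 Proof of Lemma 3

Let $\mathcal F_t$ be the $\sigma$-algebra generated by $x_{U_t}$, so that $\mathcal F_0\subseteq\dots\subseteq\mathcal F_r$. Given $\mathcal F_t$, the three calls in (3.3), together with their inputs, are independent and identically distributed. Put $\kappa'=126\kappa$ and

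$$v_t=\mathbb P[g(x)\ne g(x^{Z_t})\mid\mathcal F_t],\qquad h_t=\mathbb P[H_t(x)\ne g(x)\mid\mathcal F_{t-1}].$$

Then $p_t=\mathbb E[v_t\mid\mathcal F_{t-1}]$, $h_{r+1}=0$ and $h_1=h$.

**Part 1.** Suppose that $H_t(x)\ne g(x)$. Then either $g(x),g(x'),g(x'')$ are not all equal, or at least two of the three calls differ from $g$ at their own input. Hence

$$h_t\le2p_t+3\,\mathbb E[h_{t+1}^2\mid\mathcal F_{t-1}].$$

For $u\in[0,1]$ we have $u^2\le9\lambda^2+2(u-3\lambda)_+$. Also $2\lambda+27\lambda^2\le3\lambda$. By stability, $\alpha_t:=\mathbb E(h_t-3\lambda)_+$ therefore satisfies

$$\alpha_t\le2\kappa'+6\alpha_{t+1}.$$

Since $\alpha_{r+1}=0$, we get $\alpha_t\le6^r\kappa'\le2^{-r}$ for all $t$.

**Part 2.** Let $q_t=\mathbb P[H_t(x)\ne H^0_t(x)\mid\mathcal F_{t-1}]$. Say that a call is *corrupted* if $H_{t+1}\ne H^0_{t+1}$ on it. If two calls are uncorrupted and return the same value, then $H_t=H_t^0$. So $H_t\ne H^0_t$ implies that either two calls are corrupted, or one is corrupted while the other two disagree.

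Given $\mathcal F_t$, two calls disagree with probability at most $v_t+2h_{t+1}$. Thus

$$q_t\le3\,\mathbb E\big[q_{t+1}(v_t+2h_{t+1}+q_{t+1})\mid\mathcal F_{t-1}\big].\tag{A.2}$$

Let $\theta_t=\lambda2^{-(r+1-t)}$ and $\rho_t=\mathbb E(q_t-\theta_t)_+$. Write $\theta=\theta_{t+1}$, $q^+=(q_{t+1}-\theta)_+$ and $h^+=(h_{t+1}-3\lambda)_+$. Since $v_t+2h_{t+1}+q_{t+1}\le4$ and $\theta\le\lambda$,

$$q_{t+1}(v_t+2h_{t+1}+q_{t+1})\le\theta(v_t+2h_{t+1}+q_{t+1})+4q^+\le\theta(v_t+7\lambda)+2\theta h^++5q^+.$$

Substituting in (A.2) gives

$$q_t\le24\lambda\theta+3\theta(p_t-\lambda)_++\mathbb E[6\theta h^++15q^+\mid\mathcal F_{t-1}].$$

Now $24\lambda\theta\le\theta/2=\theta_t$ and $6\theta\le1/2$. Therefore

$$\rho_t\le\tfrac12(\kappa'+\alpha_{t+1})+15\rho_{t+1}\le6^r\kappa'+15\rho_{t+1},$$

and so $\rho_1\le90^r(\kappa'+\rho_{r+1})$.

Finally, $q_{r+1}\le e_{U_r}$ and $\lambda\ge2\delta$, so (3.1) gives $\rho_{r+1}\le\kappa+\nu_A(U_r)/\kappa$. The claim follows from $\mathbb P[H\ne H^0]=\mathbb Eq_1\le\theta_1+\rho_1$. ∎

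### A.4 Proof of Lemma 4

At $y=\mathbf 1_A$, the sum in (3.2) equals $w(S)$ with $S=Z\cap B$. By Lemma 1 it suffices to prove $I(S)\le\beta_0+\beta_1\nu_A(U)$.

**Test 1.** The function $I$ is monotone and submodular because $\mathrm{Inf}_g$ is. By (A.1), and since $g^0$ does not depend on $S$,

$$I(S)=\|(\mathrm{Id}-\mathbb E_S)\mathbb E_Y\Phi(g)\|^2=\|(\mathrm{Id}-\mathbb E_S)\mathbb E_Y(\Phi(g)-\Phi(g^0))\|^2.$$

The operator $\mathrm{Id}-\mathbb E_S$ is a contraction, and $|\Phi(g)-\Phi(g^0)|\le\sqrt2\,e$ pointwise. Hence $I(S)\le2\,\mathbb Ee_U^2\le8\delta^2+8\delta\nu_A(U)$.

**Test 2.** If $g(x)\ne g(x^S)$, then $g\ne g^0$ at $x$ or at $x^S$. The event $R_t$ depends on $x$ only through $x_U$, and $S\cap U=\emptyset$. Hence, by (3.1),

$$I(S)\le2\,\mathbb E[\mathbf 1_{R_t}e_U]\le4\delta\,\mathbb P[R_t]+2\kappa+2\nu_A(U)/\kappa.$$

**Test 3.** The function $H^0$ does not depend on the coordinates in $B$. Hence $I(S)\le2\,\mathbb P[H\ne H^0]$, and Lemma 3 gives the required bound. ∎

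## B Proofs for Section 4

### B.1 Proof of Lemma 5

**Bounding the weights.** The orientation in Step 2 is possible because the sets $\{y>1/2\}$ and $\{y<1/2\}$ are disjoint. With this orientation,

$$\mu_t(V)\le\tfrac78\,\mu_{t-1}(V)+\pi^2/6.$$

By induction, $\mu_t(V)\le16$ for all $t$.

**Termination.** We have $y^{[s]}_{j_s}=1$. At a later time $t$, moving from $j_{t-1}$ to $j_t$ changes the value of $y^{[s]}$ by at most $1/(25(t-s)^2)$. Hence

$$y^{[s]}_{j_t}\ge1-\pi^2/150>0.9\qquad\text{for all }t\ge s.\tag{B.1}$$

It follows that $16\ge\mu_t(j_t)\ge(3/2)^t/m$, so $L\le L_{\max}$. The condition in Step 1 is vacuous for $t=1$, so $L\ge1$. Its failure at time $L+1$ says exactly that every $z\ne j$ lies in some $X_a$.

**Proof of (4.1).** Let $s=L+1-a$. The ages in $J$ correspond to times $t_0+1,\dots,t_1$ with $t_0\ge s$. Step 4 gives $\mu_{t_0}\ge\nu^a/a^2$.

Let $z\notin X(J)$. By (B.1), $y^b_z\le1/2$ implies $\xi_b(z)>2/5$. So this happens for at most a tenth of the ages $b\in J$. Therefore

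$$\prod_{t=t_0+1}^{t_1}c_t(z)\ge\big((3/2)^{9}/4\big)^{|J|/10}\ge(5/4)^{|J|}.$$

Thus $\mu_{t_1}(z)\ge(5/4)^{|J|}\nu^a(z)/a^2$. Summing over $z\notin X(J)$ and using $\mu_{t_1}(V)\le16$ proves (4.1). ∎

### B.2 Proof of Lemma 6

Put $W_s=Y_s\cup\dots\cup Y_n$ and $W_{n+1}=\emptyset$. Let $\tilde g_s$ be a most likely value of $g$ given the coordinates outside $W_s$, chosen as a function of those coordinates. Define

$$\chi_s=\mathbf 1[g\ne\tilde g_s],\qquad\epsilon_s=\mathbb E\big(\mathbb E_{Y_{s-1}}\chi_s-\tfrac18\big)_+\quad(s\ge1).$$

Then $\chi_{n+1}=0$ and $\epsilon_{n+1}=0$.

Fix $0\le s\le n$. The function $\tilde g_{s+1}$ does not depend on $W_{s+1}$. So, given $x$, the random variables $\tilde g_{s+1}(x^{Y_s})$ and $\tilde g_{s+1}(x^{W_s})$ have the same law. The laws of $g(x^{Y_s})$ and $g(x^{W_s})$ given $x$ are therefore at total variation distance at most

$$\mathbb E_{Y_s}\chi_{s+1}+\mathbb E_{W_s}\chi_{s+1}\le\tfrac14+\Delta_s,$$

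where

$$\Delta_s=\big(\mathbb E_{Y_s}\chi_{s+1}-\tfrac18\big)_++\big(\mathbb E_{W_s}\chi_{s+1}-\tfrac18\big)_+.$$

Since $Y_s\subseteq W_s$, Jensen's inequality gives $\mathbb E\Delta_s\le2\epsilon_{s+1}$.

Suppose that $\chi_s(x)=1$. Then $g(x)$ differs from a most likely value, so $\mathbb P[g(x^{W_s})=g(x)\mid x]\le1/2$. Hence $1-F_s(x)\le3/4+\Delta_s(x)$. We have proved the pointwise bound

$$\chi_s\le4F_s+4\Delta_s.\tag{B.2}$$

For $s\ge1$, apply $\mathbb E_{Y_{s-1}}$ to (B.2), subtract $1/8$, and take the expected positive part. This gives $\epsilon_s\le4\eta_s+8\epsilon_{s+1}$, and so

$$\epsilon_1\le4\sum_{s=1}^n8^{s-1}\eta_s.$$

For $s=0$, (B.2) gives $\mathbb E\chi_0\le4\,\mathrm{Inf}_g(Y_0)+8\epsilon_1$. Since $\tilde g_0$ does not depend on $W_0$, we have $\mathrm{Inf}_g(W_0)\le2\,\mathbb E\chi_0$. The lemma follows. ∎

### B.3 Proof of Lemma 7

Tests 1 and 2 are always sound. We go through the tests in order and record what passing them implies.

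**Block 0.** Consider Test 1 for age $a$. By (4.1) with $J=[a-1]$,

$$\nu^a(V\setminus Y)\le16a^2(4/5)^{a-1}.$$

This also holds trivially for $a=1$. Since $25a^2\xi_a\ge1$ on $X_a$ and $\sigma\le\delta^2$, passing the test implies

$$\mathrm{Inf}_g(Y\cup X_a)-\mathrm{Inf}_g(Y)=w(X_a)\le25a^2\big(9\delta^2+128\,\delta a^2(4/5)^{a-1}\big).$$

We sum over $a\le a_0$ and use $a_0^3\le8/\delta$. For an absolute constant $K_1$, this gives

$$\mathrm{Inf}_g(Y_0)\le K_1\delta.\tag{B.3}$$

**Stability of the chain of block $s\ge1$.** Write $a=a_s$ and $r=r(a)$. Block $s$ is nonempty, so $a<2L$ and hence $\sigma\le\kappa$.

Let $0\le t\le r$, and let $b\le a$ be an age greater than all ages in $J_t$. By (4.1) and a union bound,

$$\nu^b(U_t)\le(r+1)\cdot16a^2(4/5)^{100r}\le2^{3r}\,2^{-25r}\le\kappa^2.\tag{B.4}$$

Suppose that the candidates in $J_t$ pass Test 2, where $t\ge1$. We apply (B.4) to $U_{t-1}$. Each $b\in J_t$ then satisfies

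$$\sum_{z\in Z_t}w(z)\xi_b(z)\le4\delta\,\mathbb P[R_t]+5\kappa.$$

Average over $b\in J_t$ and use $Z_t\subseteq X(J_t)$. Since $100\delta\le\lambda$,

$$\mathbb E[\mathbf 1_{R_t}p_t]=w(Z_t)\le\lambda\,\mathbb P[R_t]+125\kappa.$$

Pointwise, $(p_t-\lambda)_+\le\mathbf 1_{R_t}(p_t-\lambda)+|\hat p_t-p_t|$. Also $\mathbb E|\hat p_t-p_t|\le\kappa$. Thus $\mathbb E(p_t-\lambda)_+\le126\kappa$.

So the chain is stable whenever Test 3 is reached. By Lemma 4, that test is sound. This proves the first assertion.

**The influence of $Y_s$.** Suppose that the candidates in block $s$ pass Test 3. By (B.4), each age $b$ in this block satisfies

$$\sum_{z\in Y_s}w(z)\xi_b(z)\le2^{1-r}+257\cdot90^r\kappa\le3\cdot2^{-r}.$$

There are at most $a$ such ages, and $25a^2\sum_b\xi_b\ge1$ on $Y_s$. Since $2^{-r}\le a^{-7}$,

$$\mathrm{Inf}_H(Y_s)=w(Y_s)\le75a^{-4}.\tag{B.5}$$

We now work in the enlarged space of $H$. If $g(x)\ne g(x^{Y_s})$, then $H\ne g$ at $x$, or $H\ne g$ at $x^{Y_s}$, or $H(x)\ne H(x^{Y_s})$. Condition on the coordinates outside $Y_{s-1}$. Since $Z_0\subseteq Y_{s-1}$, all the additional samples are averaged out, and $\mathbb E_{Z_0}\mathbf 1[H\ne g]=h$. We obtain

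$$\mathbb E_{Y_{s-1}}F_s\le\mathbb E_{Y_{s-1}}h+\mathbb E_{Y_{s-1}\cup Y_s}h+\Gamma,$$

where $\Gamma\ge0$ has mean $\mathrm{Inf}_H(Y_s)$. Since $6\lambda\le1/32$, Jensen's inequality, Lemma 3 and (B.5) give

$$\mathbb E\big(\mathbb E_{Y_{s-1}}F_s-\tfrac1{32}\big)_+\le2\cdot2^{-r}+75a^{-4}\le77a_s^{-4}=:\eta_s.$$

**Conclusion.** Suppose that no test fails. We have

$$\sum_{s\ge1}8^s\eta_s\le77a_0^{-4}\le77\delta.$$

By Lemma 5, $Y_0\cup\dots\cup Y_n=V\setminus\{j\}$. Lemma 6 and (B.3) now give $D(\{j\})\le(8K_1+616)\delta$. Take $K=\max\{8K_1+616,\,1/\delta_0\}$. ∎

### B.4 Proof of Theorem 1

**Running time and accuracy.** Every execution of Step 2, except possibly the last, increments a counter. So there are at most $\binom m2N+1$ executions between consecutive merges, whatever the estimates are.

Each execution performs $O(L)$ tests. The quantities $3^r$, $1/\kappa$ and $1/\sigma$ are polynomial in $\log m$ and $1/\delta$. The estimates for a test are accurate if at most $m+2$ probabilities are each estimated within $\sigma/(12m)$. A sample of any of the corresponding events costs $O(3^r+\kappa^{-2})$ queries, or $O(1)$ queries for Test 1.

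We use fresh samples for every estimate. By Hoeffding's inequality and a union bound, polynomially many samples make all estimates accurate with probability at least $1-\gamma$. Assume this from now on.

**Merges are safe.** We show by induction that no $\delta$-cut splits a cluster. Suppose that a $\delta$-cut separates the clusters $i<i'$. The complement of a $\delta$-cut is also a $\delta$-cut, so there is a $\delta$-cut $A$ with $P^*=(\mathbf 1_A,\nu_A)\in\mathcal C_{ii'}$.

Suppose that the candidate $P$ of this pair fails a test. By Lemma 7 the test is sound, so

$$\hat T(P^*)\le\sigma/4,\qquad\hat T(P)>\sigma/2.$$

The subgradient $\nabla$ at $P$ therefore satisfies $\langle\nabla,P-P^*\rangle\ge\sigma/4$. All our tests have $w(Z)\le1$ and $\beta_1\le\sigma^{-2}$, so

$$\|\nabla\|_2\le2\|\hat w\|_1+\beta_1\sqrt m\le\Lambda.$$

Projection onto $\mathcal C_{ii'}$ does not increase the distance to $P^*$. Hence Step 3 decreases $\|P-P^*\|_2^2$ by at least

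$$\frac{\sigma^2}{8\Lambda^2}-\frac{\sigma^2}{16\Lambda^2}=\frac{\sigma^2}{16\Lambda^2}.$$

Initially $\|P-P^*\|_2^2\le m+2$. So the counter of this pair never exceeds $N$, and the pair is not merged.

**The output.** If $f$ has a $\delta$-cut, then at least two clusters always remain. The algorithm must therefore stop in Step 2. Its output is a cluster, so no $\delta$-cut splits it, and Lemma 7 gives $D(C)\le K\delta$. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 2

**One run.** Suppose that $10\,\mathrm{opt}_k\le\delta\le\delta_0$. We show that Algorithm 3 has error at most $10kK\delta$ with probability at least $7/10$.

Fix an optimal decomposition with groups $A_1,\dots,A_k$. Let $M_i$ be the probability that it differs from $f$, conditioned on the values fixed before stage $i$. Each $C_i$ is chosen before its values $u$ are drawn. So $(M_i)$, stopped if the run aborts, is a nonnegative martingale with $M_1=\mathrm{opt}_k$. By the maximal inequality, all $M_i$ are at most $\delta$ with probability at least $9/10$.

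Suppose that $M_i\le\delta$ and that each of $C_1,\dots,C_{i-1}$ lies inside one optimal group. Then $V_i$ meets at least $k-i+1\ge2$ optimal groups, and every nonempty set $A_l\cap V_i$ is a $\delta$-cut of $f_i$. By Theorem 1, except with probability $1/(10k)$, the set $C_i$ lies inside one optimal group and satisfies $D_i(C_i)\le K\delta$. Here $D_i$ is the dependence score for $f_i$.

Thus, with probability at least $8/10$, the run does not abort and $D_i(C_i)\le K\delta$ for all $i$.

Let $\mathrm{err}_i=\mathbb P_x[f_i\ne\hat\phi_i+f_{i+1}]$. We have

$$f_i-\hat\phi_i-f_{i+1}=\big(f_i(x_{C_i},x_{V_{i+1}})-f_i(u,x_{V_{i+1}})\big)-\big(f_i(x_{C_i},u')-f_i(u,u')\big).$$

So the mean of $\mathrm{err}_i$ over $u$ and $u'$ is exactly $D_i(C_i)$. By Markov's inequality,

$$\sum_i\mathrm{err}_i\cdot\mathbf 1[D_i(C_i)\le K\delta]\le10kK\delta$$

with probability at least $9/10$. By telescoping, the error of the output is at most $\sum_i\mathrm{err}_i$. This proves the claim.

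**Choosing $\delta$.** Consider the values $\delta=2^l\varepsilon/(20kK)$ for $l\ge0$. For each value that is at most $\delta_0$, run Algorithm 3 independently $O(\log(2/\gamma))$ times. Add to the outputs one arbitrary $k$-partition with zero components. Estimate the error of every output within $\varepsilon/4$, with total failure probability at most $\gamma/2$. Return the output with the smallest estimate.

Let $\delta^*$ be the smallest value in the sequence that is at least $10\,\mathrm{opt}_k$. If $\delta^*\le\delta_0$, then with probability at least $1-\gamma/2$ some output has error at most $10kK\delta^*$. If $\delta^*>\delta_0$, this holds trivially because $K\ge1/\delta_0$. Finally,

$$10kK\delta^*\le200kK\cdot\mathrm{opt}_k+\varepsilon/2.$$

The theorem follows with $K_0=200K$. ∎

### C.2 Proof of Corollary 1

Apply Theorem 2 with accuracy $\varepsilon/4$ and $\gamma=1/6$. In the first case the output has error at most $\varepsilon/2$ with probability at least $5/6$. In the second case every decomposition has error at least $\varepsilon$. Sampling distinguishes these two situations with probability at least $5/6$. ∎

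## D Proof of Proposition 1

Take a hypergraph on $[d]$ with $M\ge1$ hyperedges, and put $q=6M$. Let each $\Omega_i$ be $\mathbb Z_q^M$ with the uniform distribution, and let $\mathbb G=\mathbb Z_2^M$. For each hyperedge $E$, define

$$f(x)_E=\mathbf 1\Big[\sum_{i\in E}x_{i,E}=0\Big].$$

We claim that a partition cutting $c$ hyperedges has least error between $c/(8q)$ and $c/q$. The upper bound follows by replacing the output coordinates of the cut hyperedges by zero.

For the lower bound, assume $c>0$. A uniformly random union of groups cuts each of these hyperedges with probability at least $1/2$. So some union $C$ cuts at least $c/2$ of them. The score $D(C)$ involves four query points, each uniformly distributed. It is therefore at most four times the error of any decomposition along the partition.

For a hyperedge cut by $C$, the four corresponding sums are uniform and pairwise independent. Exactly one of them vanishes with probability at least $4/q-12/q^2\ge2/q$. In that case the measurement is nonzero. These events are independent for different hyperedges, so

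$$D(C)\ge1-(1-2/q)^{c/2}\ge1-\exp(-c/q)\ge\frac c{2q}.$$

This proves the claim.

Run the assumed algorithm with $\varepsilon=1/(16q)$. If an optimal partition cuts $c^*$ hyperedges, then the returned partition cuts $c\le8\alpha c^*+1/2$ of them. Since $c$ and $c^*$ are integers, $c\le9\alpha c^*$. ∎
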